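\documentclass[11pt]{article}
\usepackage{fullpage,enumerate,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\fprod}[1]{\langle #1\rangle}
\DeclareMathOperator*{\argmin}{argmin}

\title{Directional Convergence of the Multipliers in an Augmented
Lagrangian Method for Conic Convex Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The augmented Lagrangian algorithm ALCC of Aybat and Iyengar solves conic
convex programs with geometrically increasing penalties, and its multipliers
$y_k$ converge to a Karush--Kuhn--Tucker (KKT) point $\bar y$. We ask whether
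they arrive along a ray, that is, whether $(y_k-\bar y)/\norm{y_k-\bar y}$
converges when the subproblems are solved exactly. This is a discrete,
nonsmooth form of Thom's gradient conjecture. For geometric or constant
penalties, we prove that the answer is yes whenever the data are definable in an
o-minimal structure. This covers semidefinite and exponential cone programs,
without strict complementarity, nondegeneracy or uniqueness of solutions. For
arbitrary penalties, the answer is yes if and only if the structure is
polynomially bounded: once the exponential function is available, a schedule
that sometimes keeps and sometimes doubles the penalty can make the multipliers
spiral. In the polynomially bounded case we also show that the normalized
constraint residuals converge, and we determine the exact asymptotic rate. In
particular, on every semialgebraic problem with a KKT point, the exact ALCC
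multipliers terminate, converge Q-superlinearly, or converge Q-linearly with a
limiting ratio that is a rational power of the penalty growth factor.
\end{abstract}

\section{Introduction}
This paper concerns conic convex programs
\begin{equation}\label{eq:P}
(P):\quad p^*=\min\{p(x):\ Ax-b\in\cK,\ x\in\chi\}.
\end{equation}
Here $\cK\subset\reals^m$ is a closed convex cone with dual cone $\cK^*$, the
set $\chi\subset\reals^n$ is compact and convex, and $p$ is a closed convex
function that is finite on $\chi$. The dual function is
$g_0(y)=\min_{x\in\chi}\{p(x)-\fprod{y,Ax-b}\}$ for $y\in\cK^*$, and
$g_0(y)=-\infty$ otherwise. We make the following assumption throughout.

\begin{assumption}\label{asp}
Problem $(P)$ has a KKT point, i.e., $g_0(y^*)=p^*\in\reals$ for some $y^*$.
The data $p$, $\chi$ and $\cK$ are definable in an o-minimal structure on the
real field.
\end{assumption}

With exact subproblem solutions, the ALCC algorithm of Aybat and
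Iyengar~\cite{AI} reads
\begin{equation}\label{eq:alcc}
\begin{aligned}
x_k&\in\argmin_{x\in\chi}\Big\{p(x)+\frac{\mu_k}{2}\,
 d_\cK\Big(Ax-b-\frac{y_k}{\mu_k}\Big)^2\Big\},\\
v_k&=Ax_k-b-\Pi_\cK\Big(Ax_k-b-\frac{y_k}{\mu_k}\Big),\qquad
y_{k+1}=y_k-\mu_kv_k .
\end{aligned}
\end{equation}
We call $v_k$ the \emph{residual}; it equals $Ax_k-b$ for equality constraints.
A \emph{schedule} is any sequence $\{\mu_k\}$ with $\inf_k\mu_k>0$. It is
\emph{geometric} if $\mu_k=\mu_0\beta^k$ with $\beta\geq1$. The choice in
\cite{AI} is $\beta>1$, while $\beta=1$ is the classical method of multipliers.

For every schedule, $\{y_k\}$ converges to a KKT point $\bar y$
\cite{AI,Roc76}. The convergence theorem does not describe the final approach.
Do the multipliers settle on a direction, or can they keep turning around
$\bar y$? Does the geometric schedule, which was chosen in \cite{AI} for reasons
of complexity, make any difference? These questions matter, for instance, if one
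wants to estimate $\bar y$ by extrapolation.

\subsection{Special cases}
An o-minimal structure is a class of subsets of Euclidean spaces, called
\emph{definable}, that contains the semialgebraic sets, is closed under Boolean
operations, products and projections, and whose subsets of $\reals$ are finite
unions of points and intervals \cite{vdD}. A function is definable if its graph
is. The structure is \emph{polynomially bounded} if every definable
$f:\reals\to\reals$ is $\cO(t^N)$ as $t\to\infty$, for some $N$.

\textbf{\emph{Semidefinite and power cone programs:}}
The semialgebraic sets form a polynomially bounded structure. It contains the
semidefinite and second-order cones and the $\ell_1$ and nuclear norms. Power
cones with irrational exponents also lie in a polynomially bounded structure
\cite{MilP}.

\textbf{\emph{Exponential cone programs:}}
Entropy, logistic loss and geometric programming models are definable in the
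structure $\reals_{\exp}$ generated by the exponential function. It is o-minimal
\cite{Wil}, but not polynomially bounded.

\textbf{\emph{The proximal point method:}}
Our analysis of $y_k$ and $v_k$ uses only the fact that $\{y_k\}$ is a proximal
point sequence. It therefore applies to the proximal point method, with steps
$\mu_k$, on any definable proper closed convex function that has a minimizer.

\subsection{Notation}
Norms are Euclidean, and $\cB_M$ is the closed ball of radius $M$ about the
origin. We write $d_S$ for the distance to a set $S$, with
$d_\emptyset=\infty$, and $\Pi_S$ for the projection onto a closed convex set.
For positive sequences, $a_k\lesssim b_k$ means $a_k=\cO(b_k)$,
$a_k\asymp b_k$ means $a_k\lesssim b_k\lesssim a_k$, and $a_k\sim b_k$ means
$a_k/b_k\to1$. If some $y_k$ equals $\bar y$, then so do all later ones.
\emph{We exclude this case of finite termination from now on}, and set
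\[
\varphi(e)=p^*-g_0(\bar y+e),\quad e_k=y_k-\bar y,\quad r_k=\norm{e_k},\quad
z_k=e_k/r_k,\quad t_k=\varphi(e_k).
\]

\subsection{New results}
We prove the following.
\begin{enumerate}[(a)]
\item If the schedule is geometric, or if the structure is polynomially bounded,
then $\sum_k\norm{z_{k+1}-z_k}<\infty$. Hence $z_k$ converges to a unit vector
$\bar z$ (Theorem~\ref{thm:main}).
\item If the structure is polynomially bounded, then for every schedule there are
$a>0$ and $q>1$ such that
\[
t_k\sim a\,r_k^q,\qquad v_k=r_{k+1}^{q-1}\,\big(aq\,\bar z+o(1)\big).
\]
Thus the method behaves asymptotically like the proximal point method on the
scalar function $a|r|^q$. This gives exact rates
(Theorem~\ref{thm:profile} and Corollary~\ref{cor:rates}).
\item There is a problem with $m=2$, definable in $\reals_{\exp}$, and a schedule
with $\mu_{k+1}\in\{\mu_k,2\mu_k\}$, for which every unit vector is a limit point
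of $\{z_k\}$. Consequently, directional convergence holds for all definable
problems and all schedules exactly when the structure is polynomially bounded
(Theorem~\ref{thm:spiral}).
\end{enumerate}
By (a), the directions in example (c) converge if the penalty is never doubled,
and also if it is always doubled.

These results concern exact subproblem solutions. They cannot hold under the
absolute tolerances of \cite{AI} alone. For example, let
$p(x)=\frac12\norm{x}^2$ on $\cB_1$, with the constraint $x=0$. The exact update
$y_k/(1+\mu_k)$ is exponentially small, whereas those tolerances allow a
polynomially small displacement of $y_{k+1}$ in any direction.

\subsection{Previous work}
The worst-case complexity bound of \cite{AI} has been improved to
$\cO(\epsilon^{-1})$; see Xu~\cite{Xu} and Sujanani, Ghadimi and
Wolkowicz~\cite{SGW}. Asymptotic rates go back to Rockafellar~\cite{Roc76} and
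Luque~\cite{Luq}. Under error bound or quadratic growth conditions, the distance
from $y_k$ to the dual solution set decreases Q-linearly, and Q-superlinearly if
$\mu_k\to\infty$; see \cite{CST,LDZ,LRS} for recent versions. Without such
conditions, Attouch and Bolte~\cite{AB} bound the error of proximal sequences in
terms of a {\L}ojasiewicz exponent. All of these are upper bounds on the size of
the error. Result (b) gives asymptotic equalities for the error vector itself.

Rockafellar~\cite{Roc21} showed that limiting directions of proximal sequences
are normal to the solution set. Bauschke, Krishan Lal and Wang~\cite{BKW}
extended this to Fej\'er monotone sequences, and showed that the set of limiting
directions can be large. Normality imposes no restriction when the solution is
unique.

For gradient flows of analytic functions, convergence of the direction was
conjectured by Thom and proved by Kurdyka, Mostowski and
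Parusi\'nski~\cite{KMP}. Their conclusions, namely finite length on the sphere
and a power law for the function value, are the model for ours. Kurdyka and
Parusi\'nski~\cite{KP} extended the theorem to polynomially bounded structures,
and to all o-minimal structures in the plane. We know of no proof for general
o-minimal structures in higher dimension. Choi and Hung~\cite{CH} obtain
directions and rates for evolution equations, and Bungert and Burger~\cite{BB}
study asymptotic profiles for flows of homogeneous convex functionals. Convexity
alone does not prevent spiraling, even when the {\L}ojasiewicz inequality holds
\cite{BP,DHL}.

Our setting differs from that of \cite{KMP,KP} in two ways. The function is
convex but may be nonsmooth and extended-valued, and a single step may reduce the
error by an arbitrarily large factor. The second difference is substantial:
result (c) takes place in the plane, where definable gradient flows cannot
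spiral.

We borrow two tools. One is the length bound for self-contracted curves
\cite{DDDL}. The other is the technique of bounding lengths by following a
definable curve of extremal points, due to Kurdyka~\cite{Kur} and D'Acunto and
Kurdyka~\cite{DK}, and applied to moving sets by Daniilidis and
Drusvyatskiy~\cite{DD}. Lemma~\ref{lem:var} is a parametric version of that
technique. The main new ingredients are the rescaling in
Lemma~\ref{lem:scale} and the truncated potential \eqref{eq:H}.

\section{Preliminaries}
Section~\ref{sec:proj} describes the dual iterates as successive projections.
Section~\ref{sec:def} bounds the variation of definable families.

\subsection{The dual iterates as projections}\label{sec:proj}
The function $\varphi$ is definable, closed and convex, and
$\varphi\geq\varphi(0)=0$. Let $C(t)=\{e:\varphi(e)\leq t\}$. By \cite{Roc76}, or
\cite[Section~2.2]{AI} for general cones,
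\begin{equation}\label{eq:prox}
e_{k+1}=\argmin_e\Big\{\varphi(e)+\frac{1}{2\mu_k}\norm{e-e_k}^2\Big\},
\qquad v_k=\frac{e_k-e_{k+1}}{\mu_k}\in\partial\varphi(e_{k+1}).
\end{equation}

\begin{lemma}\label{lem:basic}
For $k\geq2$ the following hold.
\begin{enumerate}[(i)]
\item $e_{k+1}=\Pi_{C(t_{k+1})}(e_k)$, $r_{k+1}\leq r_k$, and
$0<\norm{v_k}\leq\norm{v_{k-1}}$.
\item $t_k-t_{k+1}\geq\norm{v_k}\,\norm{e_k-e_{k+1}}$ and
$0<t_{k+1}\leq r_kr_{k+1}/\mu_k$. Hence $t_k$ decreases strictly to $0$.
\item $\sum_{j\geq k}\norm{e_j-e_{j+1}}\leq M_m r_k$, where $M_m$ depends only on
$m$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $t_k=0$, the sequence is constant from index $k$ on, which we have excluded.
Hence $t_k>0$ for all $k$, and so $v_k\neq0$. The projection formula follows from
\eqref{eq:prox}, and it gives $r_{k+1}\leq r_k$ because $0\in C(t_{k+1})$.
Monotonicity of $\partial\varphi$ gives $\fprod{v_{k-1}-v_k,v_k}\geq0$, which
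completes (i). For (ii), evaluate the subgradient inequality for $v_k$ at the
points $e_k$ and $0$.

If $j<l$, then $e_l\in C(t_{j+1})$, so
$\norm{e_{j+1}-e_l}\leq\norm{e_j-e_l}$. Thus the sequence is
\emph{self-contracted}. By \cite{DDDL}, the length of a bounded, possibly
discontinuous, self-contracted curve in $\reals^m$ is at most its diameter times
a constant depending on $m$. The set $\{e_j\}_{j\geq k}$ has diameter at most
$2r_k$, which gives (iii).
\end{proof}

\begin{lemma}\label{lem:ray}
Let $W\subset\reals^m$ be nonempty, closed and convex, let $w\in\reals^m$, and put
$w(c)=\Pi_W(cw)$ for $c\geq1$. Then $w(c)$ minimizes
$\norm{\xi-w}^2-(1-c^{-1})\norm{\xi}^2$ over $\xi\in W$, and $\norm{w(c)}$ is
continuous and nondecreasing in $c$.
\end{lemma}
\begin{proof}
The stated objective differs from $c^{-1}\norm{\xi-cw}^2$ by a constant. Adding
the optimality inequalities for two values of $c$ gives monotonicity. Continuity
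holds because $\Pi_W$ is nonexpansive.
\end{proof}

\subsection{Definable families and their variation}\label{sec:def}
We use definable choice, cell decomposition and the monotonicity theorem
\cite{vdD}. In particular, a definable function of one variable is $C^1$ and
monotone on each interval between finitely many break points, and the number of
break points is uniformly bounded in a definable family. We also use two further
results.
\begin{enumerate}[(F1)]
\item An o-minimal structure either defines $\exp$ or is polynomially bounded. In
the second case, every positive definable function satisfies $f(t)\sim at^q$ as
$t\downarrow0$, for some $a>0$ and $q\in\reals$ \cite{MilE}. For semialgebraic
$f$, the exponent $q$ is rational.
\item Every o-minimal structure is contained in one that defines $\exp$
\cite{Spe}.
\end{enumerate}
A \emph{scale function} is a definable, continuous, strictly increasing function
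on some interval $(0,t_0)$ that tends to $0$ at $0$.

\begin{lemma}\label{lem:var}
Let $F(\lambda,u,\xi)$ be a bounded definable function on
$\Lambda\times I\times\Xi$, where $I$ is an interval and $\Xi$ is bounded. Suppose
that $F$ is Lipschitz in $\xi$, uniformly in $(\lambda,u)$. Then there is a
bounded definable function $G(\lambda,u)$, nondecreasing in $u$, such that
\[
|F(\lambda,u,\xi)-F(\lambda,u',\xi)|\leq|G(\lambda,u)-G(\lambda,u')|
\qquad\text{for all }\lambda,u,u',\xi .
\]
\end{lemma}
\begin{proof}
The proof is given in Appendix~\ref{app}.
\end{proof}

\begin{corollary}\label{cor:var}
Let $Z(\sigma)$, $0<\sigma<\sigma_0$, be a definable family of nonempty subsets of
a fixed ball. There is a scale function $E$ such that, for all small $\sigma$ and
$\sigma'$, every point of $Z(\sigma)$ lies within $|E(\sigma)-E(\sigma')|$ of some
point of $Z(\sigma')$.
\end{corollary}
\begin{proof}
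Apply Lemma~\ref{lem:var} to $d_{Z(\sigma)}(\xi)$, with $u=\sigma$ and $\xi$ in
the ball. Take $E(\sigma)=G(\sigma)-G(0+)+\sigma$. The last term covers the case
where the distance is not attained.
\end{proof}

We call such an $E$ a \emph{modulus} of the family. A scale function whose
increments dominate those of a modulus is again a modulus.

\section{Directional convergence of the ALCC multipliers}
We first rescale the level sets of $\varphi$ so that the iterates stay at
distance about $1$ from the origin. We then bound the length of the rescaled
sequence. Statements involving $k$ in Sections~\ref{sec:scale}--\ref{sec:rates}
and in the appendix are meant for all sufficiently large $k$.

\subsection{Choice of scale}\label{sec:scale}
Given a scale function $R$ with inverse $T$, define
\[
\sigma_k=R(t_k),\quad w_k=\frac{e_k}{\sigma_k},\quad
c_k=\frac{\sigma_k}{\sigma_{k+1}}>1,\quad h_k=1-\frac1{c_k},\quad
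W(\sigma)=\sigma^{-1}C(T(\sigma)).
\]
Each $W(\sigma)$ is closed and convex and contains $0$. By
Lemma~\ref{lem:basic}(i),
\begin{equation}\label{eq:w}
w_k\in W(\sigma_k),\qquad w_{k+1}=\Pi_{W(\sigma_{k+1})}(c_kw_k).
\end{equation}

\begin{lemma}\label{lem:scale}
For every schedule there is a scale function $R$ such that $\norm{w_k}\to1$.
\end{lemma}
\begin{proof}
We first show that $\norm{w_k}$ has a limit in $[0,\infty]$ for every $R$. Fix
$M>0$, and let $E$ be a modulus of $W(\sigma)\cap\cB_M$. The point
$\tilde w_k=\min\{1,M/\norm{w_k}\}\,w_k$ lies in $W(\sigma_k)\cap\cB_M$. By
\eqref{eq:w} and Lemma~\ref{lem:ray},
\[
\norm{w_{k+1}}\geq\norm{\Pi_{W(\sigma_{k+1})}(\tilde w_k)}
\geq\norm{\tilde w_k}-\big(E(\sigma_k)-E(\sigma_{k+1})\big).
\]
Hence $\min\{\norm{w_k},M\}-E(\sigma_k)$ is nondecreasing. It follows that
$\min\{\norm{w_k},M\}$ converges for every $M$, which proves the claim.

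If the limit is finite and positive for some $R$, a constant multiple of $R$
satisfies the lemma. Suppose instead that $r_k/R(t_k)$ tends to $0$ or $\infty$
for every scale function $R$.

Let $S\subset(0,\infty)^2$ be definable. For small $t$, the set $S$ is a union of
graphs and bands determined by finitely many continuous definable functions
$0<R_1(t)<\dots<R_J(t)$. Near $0$, each $R_j$ is either a scale function or
bounded away from $0$. In both cases $r_k/R_j(t_k)$ tends to $0$ or $\infty$.
Therefore, for $\lambda>0$, the point $(t_k,\lambda r_k)$ is eventually in $S$ or
eventually outside $S$, and the alternative does not depend on $\lambda$.

Apply this to the sets $S=\{(t,r):d_{C(t)/r}(\xi)<s\}$, $s>0$. We find that
\[
f(\xi)=\lim_{k\to\infty}d_{C(t_k)/(\lambda r_k)}(\xi)
\]
exists and does not depend on $\lambda$. Hence $f$ is positively homogeneous. The
convergence is uniform on bounded sets, since distance functions are
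$1$-Lipschitz. From $z_k\in C(t_k)/r_k$ we get $f(z_k)\to0$. Thus, for each
$M>0$, we have $f(Mz_k)\to0$, and the distance from $Mz_k$ to
$C(t_{k+1})/r_{k+1}$ tends to $0$. The unit vector $n_k=v_k/\norm{v_k}$ is an
outer normal to this set at $z_{k+1}$, so
\[
\fprod{n_k,Mz_k-z_{k+1}}\leq o(1).
\]
Since $M$ is arbitrary, $\limsup_k\fprod{n_k,z_k}\leq0$. Consequently,
\[
0\leq r_k-r_{k+1}\leq\fprod{z_k,e_k-e_{k+1}}=o\big(\norm{e_k-e_{k+1}}\big).
\]
Summing from $k$ to $\infty$ and using Lemma~\ref{lem:basic}(iii) gives
$r_k=o(r_k)$, a contradiction.
\end{proof}

We fix this $R$ from now on. Thus $\sigma_k\sim r_k$ and $t_k=T(\sigma_k)$.

\subsection{Convergence of the directions}
Let $V(\sigma)=W(\sigma)\cap\cB_2$ and $u_k=\norm{w_k}^2$. By
Lemma~\ref{lem:ray}, iteration \eqref{eq:w} is a proximal ascent step for
$\norm{\cdot}^2$ on a moving set. We measure its progress through the superlevel
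sets
\[
V(\sigma,u)=\{\xi\in V(\sigma):\norm{\xi}^2\geq u\},\qquad u\in[0,4].
\]
Let $G(\sigma,u)$ be given by Lemma~\ref{lem:var} for
$F(\sigma,u,\xi)=\min\{4,d_{V(\sigma,u)}(\xi)\}$, $\xi\in\cB_2$.

A long step forces a large increase of $G$. However, $G$ may be steep, so a small
motion of the set can cancel that increase. We therefore truncate the slope. For
$\theta>0$, define
\begin{equation}\label{eq:H}
H(\sigma,\theta,u)=\int_0^u\min\{\partial_uG(\sigma,s),\,\theta^{-1}\}\,ds .
\end{equation}
The interval $[0,4]$ splits definably into a uniformly bounded number of pieces,
inside each of which $H-G$ or $H-u/\theta$ is constant. Hence $H$ is definable.
It is bounded, it is nonincreasing in $\theta$, and for $u\leq u'$,
\begin{equation}\label{eq:Hinc}
0\leq H(\sigma,\theta,u')-H(\sigma,\theta,u)
\leq\min\{G(\sigma,u')-G(\sigma,u),\ (u'-u)/\theta\}.
\end{equation}

Let $E$ be a modulus of the family
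$\{(\xi,G(\sigma,\norm{\xi}^2)):\xi\in V(\sigma)\}$. It is also a modulus of
$V(\sigma)$. Put $\varepsilon_k=E(\sigma_k)-E(\sigma_{k+1})$. Since
$w_k\in V(\sigma_k)$, there is $w_k'\in V(\sigma_{k+1})$ such that, with
$u_k'=\norm{w_k'}^2$,
\begin{equation}\label{eq:transport}
\norm{w_k'-w_k}\leq\varepsilon_k,\qquad
|G(\sigma_{k+1},u_k')-G(\sigma_k,u_k)|\leq\varepsilon_k .
\end{equation}

\begin{lemma}\label{lem:step}
If $\theta h_k\geq\varepsilon_k$, then
\[
\norm{w_{k+1}-w_k}\leq
H(\sigma_{k+1},\theta,u_{k+1})-H(\sigma_{k+1},\theta,u_k')+2\theta h_k .
\]
\end{lemma}
\begin{proof}
Write $\eta=\theta h_k$ and $H(u)=H(\sigma_{k+1},\theta,u)$. For $c\in[1,c_k]$, let
\[
w(c)=\Pi_{W(\sigma_{k+1})}(cw_k),\qquad u(c)=\norm{w(c)}^2,\qquad
l(c)=\norm{w(c)-w_k}.
\]
By Lemma~\ref{lem:ray}, $u(c)$ is continuous and nondecreasing, with
$u(c_k)=u_{k+1}<4$. Comparing $w(c)$ with $w_k'$ in that lemma gives
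\begin{equation}\label{eq:compare}
l(c)^2-\eta^2\leq(1-c^{-1})\big(u(c)-u_k'\big).
\end{equation}
At $c=c_k$ this yields $u_{k+1}\geq u_k'-\theta\eta$. By \eqref{eq:Hinc},
$H(u_{k+1})-H(u_k')\geq-\eta$, which proves the lemma when $l(c_k)\leq\eta$.

Suppose that $l(c_k)>\eta$. Since $l(1)\leq\varepsilon_k\leq\eta$, there is a
largest $\bar c\in[1,c_k)$ with $l(\bar c)=\eta$. For $c>\bar c$, inequality
\eqref{eq:compare} gives $u(c)>u_k'$. Hence $u(\bar c)\geq u_k'$.

Let $f(u)=F(\sigma_{k+1},u,w_k)$, a nondecreasing function. By
Lemma~\ref{lem:ray}, $w(c)$ is a nearest point to $w_k$ in $V(\sigma_{k+1},u(c))$,
so $l(c)=f(u(c))$. For $\bar c\leq c<c'\leq c_k$, the optimality of $w(c')$ gives
\[
2\eta\,\big(l(c')-l(c)\big)\leq l(c')^2-l(c)^2\leq h_k\big(u(c')-u(c)\big).
\]
As $u(\cdot)$ takes every value in $[u(\bar c),u_{k+1}]$, the function $f$ is
$\theta^{-1}$-Lipschitz on that interval. By the choice of $G$, we also have
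$f'\leq\partial_uG(\sigma_{k+1},\cdot)$ almost everywhere. Integrating,
\[
l(c_k)-\eta\leq H(u_{k+1})-H(u(\bar c))\leq H(u_{k+1})-H(u_k').\qedhere
\]
\end{proof}

It remains to choose the truncation levels. The next lemma is the only place
where the convergence proof uses a geometric schedule.

\begin{lemma}\label{lem:geom}
Suppose that the schedule is geometric and that the structure defines $\exp$. Then
there is a positive definable function $\theta(\sigma)$ such that
\[
\theta(\sigma_{k+1})h_k\geq\varepsilon_k\qquad\text{and}\qquad
\sum_k\theta(\sigma_{k+1})h_k<\infty .
\]
\end{lemma}
\begin{proof}
The proof is given in Appendix~\ref{app}.
\end{proof}

\begin{theorem}\label{thm:main}
Suppose that the schedule is geometric or that the structure is polynomially
bounded. Then $\sum_k\norm{z_{k+1}-z_k}<\infty$. In particular,
$(y_k-\bar y)/\norm{y_k-\bar y}$ converges to a unit vector $\bar z$.
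\end{theorem}
\begin{proof}
Since $z_k=w_k/\norm{w_k}$ and $\norm{w_k}\to1$, it suffices to show that
$\{w_k\}$ has finite length. Given numbers $\theta_k$ with
$\theta_kh_k\geq\varepsilon_k$, put
\[
H_k=H(\sigma_k,\theta_{k-1},u_k),\qquad
\delta_k=H_k-H(\sigma_{k+1},\theta_k,u_k').
\]
Lemma~\ref{lem:step} states that
\[
\norm{w_{k+1}-w_k}\leq H_{k+1}-H_k+\delta_k+2\theta_kh_k .
\]
The function $H$ is bounded. Hence it is enough to choose $\theta_k$ so that
$\theta_kh_k$ and the positive part of $\delta_k$ are summable.

\emph{Geometric schedule.} By (F2), we may assume that the structure defines
$\exp$. Take $\theta_k=\theta(\sigma_{k+1})$ from Lemma~\ref{lem:geom}. Let
$\tilde E$ be a modulus of the planar sets
\[
Y(\sigma)=\big\{\big(G(\sigma,u),H(\sigma,\theta(\sigma),u)\big):u\in[0,4]\big\},
\]
and put $\tilde\varepsilon_k=\tilde E(\sigma_k)-\tilde E(\sigma_{k+1})$. The point
$(G(\sigma_k,u_k),H_k)\in Y(\sigma_k)$ lies within $\tilde\varepsilon_k$ of a
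point of $Y(\sigma_{k+1})$. By \eqref{eq:transport}, the first coordinate of the
latter point is within $\varepsilon_k+\tilde\varepsilon_k$ of
$G(\sigma_{k+1},u_k')$. By \eqref{eq:Hinc}, $Y(\sigma_{k+1})$ is the graph of a
$1$-Lipschitz function. Therefore
$|\delta_k|\leq\varepsilon_k+2\tilde\varepsilon_k$, and this bound telescopes.

\emph{Polynomially bounded structure.} The function
\[
\theta^2H(\sigma,\theta,u)=\int_0^u\min\{\theta^2\partial_uG(\sigma,s),\theta\}\,ds
\]
is Lipschitz in $(\theta,u)\in(0,1]\times[0,4]$, uniformly in $\sigma$, because the
integrand is at most $1$ and is $2$-Lipschitz in $\theta$. Apply
Lemma~\ref{lem:var} in the variable $\sigma$. After enlarging $E$, we have
\begin{equation}\label{eq:Hsigma}
|H(\sigma,\theta,u)-H(\sigma',\theta,u)|\leq\theta^{-2}|E(\sigma)-E(\sigma')| .
\end{equation}
The derivative $E'$ is definable and integrable near $0$. By (F1), it is
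$\cO(\sigma^{\gamma-1})$ for some $\gamma>0$. We may therefore enlarge $E$ once
more and take $E(\sigma)=\sigma^{3\alpha}$, with $0<3\alpha<\min\{1,\gamma\}$.

Let $\theta_k=\sigma_k^\alpha$. Then
\[
\varepsilon_k=\sigma_k^{3\alpha}\big(1-(1-h_k)^{3\alpha}\big)
\leq\theta_k^3h_k\leq\theta_kh_k,\qquad
\theta_kh_k=\sigma_k^{\alpha-1}(\sigma_k-\sigma_{k+1})
\leq\int_{\sigma_{k+1}}^{\sigma_k}s^{\alpha-1}ds .
\]
So $\theta_kh_k$ is summable. Since $\theta_k\leq\theta_{k-1}$, we have
$H_k\leq H(\sigma_k,\theta_k,u_k)$. Using \eqref{eq:Hinc}, \eqref{eq:Hsigma} and
$|u_k-u_k'|\leq4\varepsilon_k$, we conclude that
$\delta_k\leq\varepsilon_k/\theta_k^2+4\varepsilon_k/\theta_k\leq5\theta_kh_k$.
\end{proof}

\subsection{Residuals and exact rates}\label{sec:rates}
Convergence of $z_k$ does not by itself control the direction of a short step.
For that we use the monotonicity of $\norm{v_k}$.

\begin{theorem}\label{thm:profile}
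Suppose that the structure is polynomially bounded. For every schedule there are
$a>0$ and $q>1$, with $q$ rational for semialgebraic data, such that
\begin{equation}\label{eq:profile}
t_k\sim a\,r_k^q,\qquad \frac{v_k}{r_{k+1}^{q-1}}\to aq\,\bar z,\qquad
r_k-r_{k+1}\sim aq\,\mu_kr_{k+1}^{q-1}.
\end{equation}
Moreover, $(p(x_k)-p^*)/\norm{v_k}\to\fprod{\bar y,\bar z}$.
\end{theorem}
\begin{proof}
By (F1), $T(\sigma)\sim a\sigma^q$ with $a,q>0$. This gives the first relation.
Put $\hat v_k=v_k/(a\sigma_{k+1}^{q-1})$. We show that $\hat v_k\to q\bar z$.

Since $w_k\to\bar z$ and $E$ is a modulus of $V$, we have
$d_{V(\sigma)}(\bar z)\leq E(\sigma)$. Hence
$\xi(\sigma):=\Pi_{V(\sigma)}(\bar z)\to\bar z$ as $\sigma\downarrow0$, and
$\varphi(\sigma\xi(\sigma))\leq T(\sigma)$. Fix $\lambda>0$. The subgradient
inequality for $v_k$, evaluated at $\sigma\xi(\sigma)$ with
$\sigma=\lambda\sigma_{k+1}$, gives
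\[
(\lambda-1)\fprod{\hat v_k,\bar z}\leq\lambda^q-1+o(1)\,(1+\norm{\hat v_k}).
\]
Taking $\lambda$ arbitrarily close to $1$ on either side, we obtain
\begin{equation}\label{eq:radial}
\fprod{\hat v_k,\bar z}=q+o(1)\,(1+\norm{\hat v_k}).
\end{equation}
It now suffices to prove that $\limsup_k\norm{\hat v_k}\leq q$.

Fix $\eta>0$. Let $j\leq k$ be the last index with
$\sigma_j\geq(1+\eta)\sigma_{k+1}$, and put $\lambda_k=\sigma_j/\sigma_{k+1}$. Note
that $j\to\infty$ as $k\to\infty$. If $\lambda_k\leq(1+\eta)^2$, we use the
inequality $t_j-t_{k+1}\geq\norm{v_k}(r_j-r_{k+1})$, which follows from
Lemma~\ref{lem:basic}(i)--(ii). It gives
\[
\norm{\hat v_k}\leq\frac{\lambda_k^q-1}{\lambda_k-1}+o(1).
\]
If $\lambda_k>(1+\eta)^2$, then $c_j>1+\eta$. The vector $v_j$ is a positive
multiple of $w_j-w_{j+1}/c_j$, so $v_j/\norm{v_j}=\bar z+o(1)$. By
\eqref{eq:radial}, $\norm{\hat v_j}=q+o(1)$. Since $\norm{v_k}\leq\norm{v_j}$ and
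$1\leq\sigma_{j+1}/\sigma_{k+1}<1+\eta$,
\[
\norm{\hat v_k}\leq(q+o(1))(1+\eta)^{|q-1|}.
\]
Letting $\eta\downarrow0$ in the two bounds proves the second relation in
\eqref{eq:profile}. Since $v_k\to0$, it also shows that $q>1$. The third relation
follows from
\[
\mu_k\fprod{z_{k+1},v_k}\leq r_k-r_{k+1}\leq\mu_k\fprod{z_k,v_k}.
\]

Finally, the optimal value of the augmented Lagrangian subproblem is the Moreau
envelope of the dual function at $y_k$ \cite[Section~2.2]{AI}. That is,
\[
p(x_k)-\fprod{y_k,v_k}+\tfrac{\mu_k}{2}\norm{v_k}^2
=g_0(y_{k+1})-\tfrac{\mu_k}{2}\norm{v_k}^2 .
\]
Hence $p(x_k)-p^*=\fprod{y_{k+1},v_k}-t_{k+1}$, and $t_{k+1}=o(\norm{v_k})$ by
\eqref{eq:profile}.
\end{proof}

\begin{corollary}\label{cor:rates}
In Theorem~\ref{thm:profile}, let $\mu_k=\mu_0\beta^k$ with $\beta\geq1$.
\begin{enumerate}[(i)]
\item If $q<2$, then $r_{k+1}\sim\big(r_k/(aq\mu_k)\big)^{1/(q-1)}$.
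\item If $q=2$, then $r_{k+1}\sim r_k/(1+2a\mu_k)$.
\item If $q>2$ and $\beta=1$, then $r_k\sim\big(aq(q-2)\mu_0k\big)^{-1/(q-2)}$.
\item If $q>2$ and $\beta>1$, then
\[
y_{k+1}=\bar y+\Big(\frac{\beta^{1/(q-2)}-1}{aq\,\mu_k}\Big)^{1/(q-2)}
\big(\bar z+o(1)\big).
\]
\end{enumerate}
\end{corollary}
\begin{proof}
Let $s_k=aq\mu_kr_{k+1}^{q-2}$. By \eqref{eq:profile},
$r_k/r_{k+1}=1+(1+o(1))s_k$. This gives (ii), and it gives (i) because
$s_k\to\infty$ in that case. In case (iii), $s_k\to0$, and so
$r_{k+1}^{2-q}-r_k^{2-q}\to aq(q-2)\mu_0$.

In case (iv),
\[
s_k\big(1+(1+o(1))s_k\big)^{q-2}=\beta s_{k-1}.
\]
Let $s^*=\beta^{1/(q-2)}-1$. For each $\eta\in(0,s^*)$, this recursion shows that
there is $\lambda>1$ such that eventually
\[
\min\{s^*-\eta,\ \lambda s_{k-1}\}\leq s_k\leq\max\{s^*+\eta,\ s_{k-1}/\lambda\}.
\]
Hence $s_k\to s^*$.
\end{proof}

For $\beta>1$, the ratio $r_{k+1}/r_k$ therefore tends to $0$ or to
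$\beta^{-1/(q-2)}$. The observable ratio
$\varrho_k=\norm{y_{k+1}-y_k}/\norm{y_k-y_{k-1}}$ has the same limit. This
justifies extrapolation of Aitken type without knowledge of $a$ or $q$:
\[
y_k+\frac{y_{k+1}-y_k}{1-\varrho_k}=\bar y+o(\norm{y_k-\bar y}).
\]

\subsection{A schedule for which the multipliers spiral}
In the next example the direction drifts slowly around the circle until it meets a
narrow barrier. As the error decreases, the barrier moves backward. A run of
doublings reduces the error so quickly that the barrier passes over the direction
almost without moving it. The drift can then begin another turn.

\begin{theorem}\label{thm:spiral}
There are a problem $(P)$ with $m=n=2$, definable in $\reals_{\exp}$, and a
schedule with $\mu_{k+1}\in\{\mu_k,2\mu_k\}$ and $\mu_k\to\infty$, such that for
$y_1=0$ every unit vector is a limit point of $\{z_k\}$. Consequently, $z_k$
converges for all definable problems and all schedules if and only if the
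structure is polynomially bounded.
\end{theorem}
\begin{proof}
The last assertion follows from the first, Theorem~\ref{thm:main} and (F1).

\emph{The problem.} Use polar coordinates $(r,\vartheta)$. For small $r>0$, set
\[
\tau=-\log r,\qquad\delta=\delta(\tau)=\tau^{-1/12},\qquad
\psi=\vartheta-\arcsin(4\delta),
\]
\[
B=\frac{\sin\psi}{1+\delta^2-\cos\psi},\qquad
\Phi=\frac{r^2}{2}\Big(1+\frac B\tau\Big),\qquad\Phi(0)=0 .
\]
The functions $\sin\psi$ and $\cos\psi$ are semialgebraic in $\delta$ and the
Cartesian coordinates, so $\Phi$ is definable in $\reals_{\exp}$. The denominator
of $B$ is at least $\delta^2$. Hence $B/\tau$ and its derivatives of order at most
two in $(\tau,\vartheta)$ are $\cO(\delta^{-6}/\tau)=\cO(\tau^{-1/2})$. Thus
$\Phi$ is $C^1$, and its Hessian tends to the identity at the origin. It is
therefore strongly convex on a small closed disc $\Omega$ about $0$, and
$\nabla\Phi(\Omega)\subset\cB_1$.

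Choose $e_1\in\Omega$ with angle $\vartheta_1=1$ and with $r_1$ sufficiently small.
Define
\[
p(x)=\max_{e\in\Omega}\{\fprod{e,x}-\Phi(e)\}-\fprod{e_1,x},\qquad
\chi=\cB_1,\quad A=I,\quad b=0,\quad\cK=\{0\}.
\]
Then $p^*=0$. By conjugacy, $g_0(e-e_1)=-\Phi(e)$ for $e\in\Omega$. Hence
$\bar y=-e_1$ is the unique KKT point, the starting point $y_1=0$ has error $e_1$,
and $\varphi=\Phi$ on $\Omega$.

\emph{One step.} Let $s=1-\cos\psi$. Then
$\partial_\vartheta B=(\delta^2-s-\delta^2s)/(\delta^2+s)^2$. If
$\vartheta\in[8\delta,2\pi+\delta]$, then $\psi\in[3\delta,2\pi-3\delta]$, and so
$2\delta^2\leq s\leq2$. Therefore
\begin{equation}\label{eq:B}
|\partial_\vartheta B|\leq2\delta^{-2}\ \text{ everywhere},\qquad
\partial_\vartheta B\leq-\tfrac19\ \text{ for }\vartheta\in[8\delta,2\pi+\delta].
\end{equation}
The errors remain in $\Omega\setminus\{0\}$ and satisfy
$e_k=e_{k+1}+\mu_k\nabla\Phi(e_{k+1})$. The radial component of $\nabla\Phi$ is
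$r(1+o(1))$, and its angular component is $r\,\partial_\vartheta B/(2\tau)$. Write
$\tau_k=-\log r_k$. For $\mu_k\geq1$, the angles can thus be lifted to real
numbers with
\begin{equation}\label{eq:angle}
\vartheta_{k+1}-\vartheta_k
=-\gamma_k\,\frac{\partial_\vartheta B(\tau_{k+1},\vartheta_{k+1})}{\tau_{k+1}},
\quad\gamma_k\in[\tfrac15,1],\qquad
\frac12\leq\frac{\tau_{k+1}-\tau_k}{\log(1+\mu_k)}\leq2 .
\end{equation}
In particular,
$|\vartheta_{k+1}-\vartheta_k|\leq2\tau_{k+1}^{-5/6}\leq\delta(\tau_{k+1})$.

\emph{The schedule.} Start with $\mu_1=1$. Suppose that
$\vartheta_K\in[9\delta(\tau_K),1]$, as is the case for $K=1$. We complete one turn
in two phases.

First keep the penalty constant. If $k\geq K$ and $\vartheta_k\geq\vartheta_K$,
then $\vartheta_{k+1}\geq8\delta(\tau_{k+1})$. By \eqref{eq:B} and
\eqref{eq:angle}, either $\vartheta_{k+1}>2\pi+\delta(\tau_{k+1})$ or
$\vartheta_{k+1}-\vartheta_k\geq1/(45\tau_{k+1})$. In this phase $\tau_k$ grows at
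most linearly, so the sum of these lower bounds diverges. There is therefore a
first index $J>K$ with $\vartheta_J>2\pi+\delta(\tau_J)$, and it satisfies
$\vartheta_J<2\pi+\frac12$.

From iteration $J$ on, double the penalty at every step. By \eqref{eq:angle},
$\tau_{J+j}\geq\tau_J+j^2/6$. The total change of angle in this phase is at most
\[
2\sum_{j\geq1}(\tau_J+j^2/6)^{-5/6}=\cO(\tau_J^{-1/3})\leq\tfrac12\delta(\tau_J).
\]
Hence $\vartheta_k-2\pi$ stays in $[\frac12\delta(\tau_J),1]$. Stop doubling at the
first index $K'$ with $9\delta(\tau_{K'})\leq\frac12\delta(\tau_J)$. Then
$\vartheta_{K'}-2\pi\in[9\delta(\tau_{K'}),1]$, and the construction can be
repeated.

It follows that $\mu_k\to\infty$, $\vartheta_k\to\infty$ and
$\vartheta_{k+1}-\vartheta_k\to0$. So every unit vector is a limit point of
$\{z_k\}$.
\end{proof}

\section{Conclusion}
With a geometric schedule, the exact ALCC multipliers on a definable problem
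either terminate or approach their limit tangent to a ray. For semialgebraic
problems this holds for every schedule, and two numbers $a$ and $q$ determine the
asymptotic recursion for the error. Beyond polynomially bounded structures, the
choice of schedule can decide whether a limiting direction exists. Our results
describe the multipliers, the residuals and the objective values. They do not
settle whether the primal iterates converge when $(P)$ has several solutions.

\appendix
\section{Proofs of technical results}\label{app}

\subsection*{Proof of Lemma~\ref{lem:var}}
After scaling, $F$ is $1$-Lipschitz in $\xi$. We suppress $\lambda$ from the
notation. Define
\[
D(u,\xi)=\limsup_{u'\to u}\frac{|F(u',\xi)-F(u,\xi)|}{|u'-u|},\qquad
\bar D(u)=\sup_{\xi\in\Xi}D(u,\xi)\in[0,\infty].
\]
For a definable curve $\xi(u)$ in $\Xi$, put $\Gamma(u)=(F(u,\xi(u)),\xi(u))$.
This is a bounded definable curve, so it has finite variation. Since
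\[
|F(u',\xi(u))-F(u,\xi(u))|\leq|F(u',\xi(u'))-F(u,\xi(u))|+\norm{\xi(u')-\xi(u)},
\]
we have $D(u,\xi(u))\leq\norm{\Gamma'(u)}_1$ wherever $\Gamma$ is differentiable.

The function $\bar D$ is infinite at only finitely many points. Otherwise it would
be infinite on an interval $(u_0,u_1)$. Definable choice would then give a curve
with $D(u,\xi(u))\geq1/(u-u_0)$, and $\Gamma$ would have infinite variation.

Now choose $\xi(u)$, definably in $(\lambda,u)$, so that
$D(u,\xi(u))\geq\bar D(u)/2$ whenever $\bar D(u)<\infty$. There is a finite set
$S\subset I$, definable in $\lambda$ and of uniformly bounded cardinality, such
that $I\setminus S$ consists of open intervals on which $\bar D$ is finite and each
coordinate of $\Gamma$ is $C^1$ and monotone. Set
\[
G(u)=2\int_{(I\setminus S)\cap(-\infty,u)}\norm{\Gamma'(s)}_1\,ds
+2\sup|F|\,\big(\#\{s\in S:s<u\}+\#\{s\in S:s\leq u\}\big).
\]
The integral is a sum of boundedly many differences of one-sided limits of
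coordinates of $\Gamma$. Hence $G$ is definable and uniformly bounded, and it is
nondecreasing in $u$.

On each component of $I\setminus S$ we have $D(u,\xi)\leq G'(u)$ for all $u$ and
$\xi$. The mean value inequality for Dini derivatives then gives the claim when
$u$ and $u'$ lie in the same component. For any other pair $u\neq u'$, the second
term of $G$ changes by at least $2\sup|F|$. \qed

\subsection*{Proof of Lemma~\ref{lem:geom}}
\emph{Step 1: the size of a step.} Let $\kappa(\sigma)=T(\sigma)/\sigma^2$. We
claim that
\begin{equation}\label{eq:crude}
\tfrac12\mu_k\kappa(\sigma_{k+1})\leq c_k
\leq\max\{8,\ 24\mu_k\kappa(2\sigma_{k+1})\}.
\end{equation}
The lower bound follows from Lemma~\ref{lem:basic}(ii) and $r_k\sim\sigma_k$. For
the upper bound, suppose that $c_k\geq8$. The vector $v_k$ is a positive multiple
of $c_kw_k-w_{k+1}$, and $\norm{w_k}\to1$. Hence
\[
\fprod{v_k,w_k}\geq\tfrac34\norm{v_k},\qquad\mu_k\norm{v_k}\geq\tfrac12\sigma_k .
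\]
Since $E$ is a modulus of $V$, there is $\xi\in V(2\sigma_{k+1})$ with
$\norm{\xi-w_k}=o(1)$. Then
\[
T(2\sigma_{k+1})\geq\varphi(2\sigma_{k+1}\xi)
\geq\sigma_{k+1}\fprod{v_k,2\xi-w_{k+1}}
\geq\tfrac13\sigma_{k+1}\norm{v_k}\geq\frac{\sigma_k\sigma_{k+1}}{6\mu_k},
\]
which proves \eqref{eq:crude}.

We pass to logarithms. Put
\[
\tau_k=-\log\sigma_k,\quad\Delta_k=\tau_{k+1}-\tau_k,\quad\nu=\log\beta,\quad
L(\tau)=\log\kappa(e^{-\tau}),\quad\bar E(\tau)=E(e^{-\tau}).
\]
The functions $L$ and $\bar E$ are definable. We have $h_k=1-e^{-\Delta_k}$ and
$\varepsilon_k=\bar E(\tau_k)-\bar E(\tau_{k+1})$. We construct $\theta$ as a
function of $\tau$. For some constant $M$, \eqref{eq:crude} becomes
\begin{equation}\label{eq:log}
\nu k+L(\tau_{k+1})-M\leq\Delta_k\leq\big(\nu k+L(\tau_{k+1}-\log2)\big)_++M .
\end{equation}
The limit $\ell=\lim_{\tau\to\infty}L'(\tau)$ exists in $[-\infty,\infty]$. The
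lower bound in \eqref{eq:log} and $\Delta_k\leq\tau_{k+1}$ imply $\ell\leq1$. If
$\ell\geq0$, then $L'$ is eventually bounded, and
\begin{equation}\label{eq:X}
\Delta_k=(X_k)_++\cO(1),\qquad\text{where }X_k=\nu k+L(\tau_{k+1}).
\end{equation}

\emph{Step 2: the case $\ell>0$.} Here $\Delta_k\geq\ell\tau_{k+1}/2$, so
$\tau_k\leq(1-\ell/2)\tau_{k+1}$. In particular, $h_k\geq\frac12$ and
$k=o(\tau_k)$. Let $\omega(\tau)=(\tau-L(\tau))/2$. By \eqref{eq:X},
$\omega(\tau_{k+1})\sim\tau_k/2$. Hence
$\tau_{k-J}\leq\omega(\tau_{k+1})\leq\tau_k$ for a fixed integer $J$. The function
$\theta(\tau)=2\big(\bar E(\omega(\tau))-\bar E(\tau)\big)$ then satisfies
\[
\varepsilon_k\leq\theta(\tau_{k+1})h_k\leq2(\varepsilon_{k-J}+\dots+\varepsilon_k),
\]
and the right-hand side is summable.

\emph{Step 3: a reduction for $\ell\leq0$.} It suffices to find a positive
definable function $D(\tau)=o(\tau)$ such that
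\begin{equation}\label{eq:D}
1+\Delta_k\asymp D(\tau_{k+1}).
\end{equation}
Indeed, we then have $\tau_k\geq\tau_{k+1}/2$ and
$D(\tau_{k+1})h_k\asymp\Delta_k$. The function $|\bar E'|$ is definable and
integrable at infinity, so it is eventually decreasing. It is eventually positive
because $\bar E$ is strictly decreasing. Therefore
\[
\varepsilon_k\leq\Delta_k|\bar E'(\tau_{k+1}/2)|
\leq\int_{\tau_k}^{\tau_{k+1}}|\bar E'(\tau/2)|\,d\tau .
\]
So we can take for $\theta$ a large constant multiple of
$D(\tau)|\bar E'(\tau/2)|$.

\emph{Step 4: construction of $D$.} There are four cases.

(i) Suppose $\ell<0$. Then $L'\leq-\gamma$ eventually, for some $\gamma>0$. If
$\Delta_k>\max\{M,\log2\}$, the upper bound in \eqref{eq:log} at $k$ and the lower
bound at $k-1$ give
\[
(1+\gamma)\Delta_k\leq\Delta_{k-1}+\cO(1).
\]
Hence $\Delta_k$ is bounded, and we take $D=1$.

(ii) Suppose $\ell=0$ and $\nu=0$. By \eqref{eq:X}, we can take $D=1+L_+$.

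(iii) Suppose $\ell=0$, $\nu>0$, and $L$ is bounded below at infinity. Either $L$
eventually increases to $\infty$, or $L$ is bounded and can be replaced by $0$ in
\eqref{eq:X}. In both cases, summing \eqref{eq:X} gives
\[
k^2\lesssim\tau_{k+1}\lesssim k\Delta_k\lesssim\Delta_k^2 .
\]
Together with \eqref{eq:X}, this shows that $D=\sqrt\tau+L_+$ satisfies
\eqref{eq:D}.

(iv) Suppose $\ell=0$, $\nu>0$, and $L\to-\infty$. Then $Q=-1/L'$ eventually
increases to $\infty$, and
\begin{equation}\label{eq:dX}
\nu-\frac{\Delta_k}{Q(\tau_k)}\leq X_k-X_{k-1}
\leq\nu-\frac{\Delta_k}{Q(\tau_{k+1})}.
\end{equation}
We take $D=\min\{\sqrt\tau,Q\}$, which increases to $\infty$.

We first prove the upper bound in \eqref{eq:D}. By \eqref{eq:dX},
$X_{k-j}\geq X_k-\nu j$, and $X_k\leq\nu k$ by definition. If $X_k$ is large,
summing \eqref{eq:X} over the indices $k-j$ with $0\leq j\leq X_k/(2\nu)$ gives
$X_k^2\lesssim\tau_{k+1}$. Next, $X_k>X_{k-1}$ forces
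$\Delta_k<\nu Q(\tau_{k+1})$. Thus
\[
X_k\leq\max\{X_{k-1},\ \nu Q(\tau_{k+1})+\cO(1)\}.
\]
Since $Q$ is increasing, induction gives $(X_k)_+=\cO(Q(\tau_{k+1}))$. Hence
$1+\Delta_k\lesssim D(\tau_{k+1})$.

For the lower bound, note that $D^2$ is definable and at most $\tau$, so its
derivative is eventually at most $2$. Therefore
\[
D(\tau_{k+1})-D(\tau_k)\leq2\Delta_k/D(\tau_{k+1}).
\]
Fix $\gamma>0$ with $3\gamma+4\gamma^2<\nu$, and put
$U_k=X_k-\gamma D(\tau_{k+1})$. If $U_k<0$, then
$\Delta_k\leq2\gamma D(\tau_{k+1})$ by \eqref{eq:X}. It follows that
$D(\tau_{k+1})-D(\tau_k)\leq4\gamma$ and $\Delta_k/Q(\tau_k)\leq3\gamma$. By
\eqref{eq:dX},
\[
U_k-U_{k-1}\geq\nu-3\gamma-4\gamma^2>0 .
\]
Thus $U_k\geq\min\{0,U_{k-1}\}$ for all large $k$, and $U_k$ is bounded below. By
\eqref{eq:X}, $D(\tau_{k+1})\lesssim1+\Delta_k$. \qed

\end{document}
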